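\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}

\begin{document}
\title[Small balls and truncated heavy tails]{A short proof of the small ball criterion for hard truncated heavy tailed Banach valued random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider i.i.d. random vectors in a separable Banach space that are attracted to an $\alpha$-stable law, $0<\alpha<2$, and are truncated hard at a level tending to infinity, with an independent square integrable overshoot. Chakrabarty proved that their normalized sums have a Gaussian limit if and only if the sums satisfy a small ball condition and have bounded first moments. We give a short proof, in which a classical variance inequality replaces symmetrization, Rademacher concentration and isoperimetry. The proof also shows that the moment condition follows from the small ball condition.
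\end{abstract}
\keywords{heavy tails, truncation, central limit theorem, small ball criterion, probability on Banach spaces}
\maketitle

\section{Introduction}\label{sec:intro}
A power law often describes data well only up to some ceiling. If many observations come close to the ceiling, their sum may be expected to be Gaussian rather than stable. This was made precise in $\mathbb R^d$ by \cite{CS}, and in Banach spaces by \cite{C}. The purpose of this note is to give an elementary proof of the main theorem of the latter paper.

The model is as follows. Let $B$ be a real separable Banach space with dual $B'$. Let $H,H_1,H_2,\ldots$ be i.i.d. $B$-valued random variables such that, for some $a_n\in B$ and $b_n>0$,
\begin{equation}\label{DOA}
b_n^{-1}\Bigl(\sum_{j=1}^nH_j-a_n\Bigr)\Longrightarrow{\mathcal V}\,,
\end{equation}
where $\mathcal V$ is non-degenerate and $\alpha$-stable, $0<\alpha<2$. Let $L,L_1,L_2,\ldots$ be i.i.d. nonnegative random variables, independent of $(H,H_1,H_2,\ldots)$, with $EL^2<\infty$. Given positive levels $M_n\to\infty$, put
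\begin{equation}\label{model}
X_{nj}:=H_j\one(\|H_j\|\le M_n)+\frac{H_j}{\|H_j\|}(M_n+L_j)\one(\|H_j\|>M_n)\,,\quad 1\le j\le n\,.
\end{equation}
The truncation is called \emph{soft} if $nP(\|H\|>M_n)\to0$, and \emph{hard} if
\begin{equation}\label{hard}
\lim_{n\to\infty}nP(\|H\|>M_n)=\infty\,.
\end{equation}
Under soft truncation, with probability tending to one no term of the $n$th row is altered, so the stable limit persists. From now on we assume all of the above hypotheses on the model, together with \eqref{hard}.

In finite dimensions, hard truncation always leads to a Gaussian limit (Theorem 2.2 of \cite{CS}). In a Banach space tightness may fail. Theorem 2.1 of \cite{C} states that the Gaussian limit exists exactly when the normalized sums satisfy a small ball condition and have bounded first moments. Its proof adapts that of the small ball criterion for i.i.d. summands, due to \cite{LT88}; see Theorem 10.13 in \cite{LT}. After a symmetrization and a second truncation, it uses the concentration of Rademacher processes, the contraction principle and an isoperimetric inequality for product measures. Results of \cite{AG79} are used to undo the symmetrization and to prove the converse. We know of no other proof of the theorem.

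We keep the plan of Ledoux and Talagrand: show that the distance from the normalized sum to a large finite-dimensional subspace is concentrated, and use the small ball condition to locate the point of concentration. Our observation is that none of the tools just listed is needed for this. The i.i.d. criterion has to cover summands whose norm has infinite second moment. In the model \eqref{model}, by contrast, the square of the normalizing constant has the same order as $nE\|X_{n1}\|^2$. Concentration therefore follows at once from the variance inequality of \cite{A81}, which rests on the martingale method of \cite{Y} and is also a case of the inequality of \cite{ES}; see Section 3 of \cite{Gr} for this connection. That inequality is classical, as is its use with quotient norms, and we include its short proof.

Section \ref{sec:clt} proves the theorem, and shows along the way that its moment condition is redundant. Section \ref{sec:examples}, which is not needed for the proof, gives two examples in $c_0$. The second shows that the moment condition alone does not suffice.

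\section{The Central Limit Theorem under hard truncation}\label{sec:clt}
Write $G(t):=P(\|H\|>t)$ and $c:=2/(2-\alpha)$, and set
$$
S_n:=\sum_{j=1}^nX_{nj}\,,\quad v_n:=M_n^2G(M_n)\,,\quad B_n:=(nv_n)^{1/2}\,,\quad W_n:=\frac{S_n-ES_n}{B_n}\,.
$$
We use \eqref{DOA} only through two standard consequences; see Theorem 6.18 and Corollary 6.20, pages 150--151, in \cite{AG}. First, $G$ is regularly varying with index $-\alpha$. Second, there is a probability measure $\sigma$ on the unit sphere $\mathcal S$ of $B$ such that
\begin{equation}\label{spectral}
P\left(\frac H{\|H\|}\in\cdot\ \Big|\ \|H\|>t\right)\longrightarrow\sigma\quad\text{weakly, as }t\to\infty\,.
\end{equation}
Regular variation and Karamata's theorem (Theorem B.1.5 in \cite{HF}) give
\begin{equation}\label{karamata}
v_n\longrightarrow\infty\qquad\text{and}\qquad\int_0^{M_n}2tG(t)\,dt\sim c\,v_n\,.
\end{equation}
Beyond these facts, the proof uses only the Lindeberg theorem on the line and the basic theory of weak convergence.

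\begin{theorem}\label{main}
For the model \eqref{model} under hard truncation, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a Gaussian measure $\gamma$ on $B$ such that $W_n\Rightarrow\gamma$.
\item[(ii)] For every $\epsilon>0$, $\theta(\epsilon):=\liminf_{n\to\infty}P(\|W_n\|<\epsilon)>0$.
\end{enumerate}
When they hold,
\begin{equation}\label{bounded}
\sup_{n\ge1}E\|W_n\|<\infty\,,
\end{equation}
and $\gamma$ is centered with variances $c\int_{\mathcal S}f^2\,d\sigma$, that is,
\begin{equation}\label{chf}
\hat\gamma(f)=\exp\left(-\frac1{2-\alpha}\int_{\mathcal S}f^2\,d\sigma\right),\qquad f\in B'\,.
\end{equation}
\end{theorem}

In particular, (i) holds if and only if both (ii) and \eqref{bounded} hold, which is the form given in \cite{C}. Formula (2.5) in the arXiv version of that paper has $2/(2-\alpha)$ in the exponent of $\hat\gamma$. This is a misprint: the variance in its Lemma 2.1 agrees with \eqref{chf}.

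We need three lemmas. The first is essentially the computation in Section 2.2 of \cite{CS}, carried out for a general seminorm.

\begin{lemma}\label{l:moments}
For every continuous seminorm $q$ on $B$,
\begin{equation}\label{moments}
\lim_{n\to\infty}v_n^{-1}Eq(X_{n1})^2=c\int_{\mathcal S}q^2\,d\sigma\,.
\end{equation}
For every $f\in B'$, $f(W_n)\Rightarrow N\bigl(0,c\int_{\mathcal S}f^2\,d\sigma\bigr)$.
\end{lemma}

\begin{proof}
Let $Y_{nj}$ be $X_{nj}$ with $L_j$ replaced by $0$. Then
\begin{equation}\label{overshoot}
E\|X_{n1}-Y_{n1}\|^2=G(M_n)EL^2=o(v_n)\,.
\end{equation}
By \eqref{spectral}, the bounded function $h(t):=E\bigl[q(H/\|H\|)^2\bigm|\|H\|>t\bigr]$ tends to $\int q^2d\sigma$. Since $\|Y_{n1}\|=\|H_1\|\wedge M_n$, Fubini's theorem and \eqref{karamata} give
\begin{equation}\label{Ymoments}
v_n^{-1}Eq(Y_{n1})^2=v_n^{-1}\int_0^{M_n}h(t)\,2tG(t)\,dt\longrightarrow c\int_{\mathcal S}q^2\,d\sigma\,.
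\end{equation}
With \eqref{overshoot} and Minkowski's inequality, this proves \eqref{moments}.

By \eqref{overshoot}, $f(W_n)$ differs from $B_n^{-1}\sum_{j\le n}\bigl(f(Y_{nj})-Ef(Y_{nj})\bigr)$ by a centered variable whose variance tends to $0$. For each $K>0$, the Cauchy--Schwarz inequality gives
$$
E\|Y_{n1}\|\le K+\bigl(G(K)E\|Y_{n1}\|^2\bigr)^{1/2}.
$$
Letting $n\to\infty$ and then $K\to\infty$ shows that $E\|Y_{n1}\|=o(v_n^{1/2})$. So, by \eqref{Ymoments} with $q=|f|$, the variance of the normalized sum above tends to $c\int f^2d\sigma$. Its terms are bounded by $2\|f\|M_n/B_n$, which tends to $0$ by \eqref{hard}. The Lindeberg theorem completes the proof.
\end{proof}

The second lemma is the variance inequality mentioned in the introduction.

\begin{lemma}\label{l:variance}
Let $\xi_1,\ldots,\xi_n$ be independent $B$-valued random variables with $E\|\xi_j\|^2<\infty$, and let $W:=\sum_{j}(\xi_j-E\xi_j)$. For every continuous seminorm $q$,
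$$
\Var q(W)\le\sum_{j=1}^nEq(\xi_j)^2\,.
$$
\end{lemma}

\begin{proof}
Let $E_j$ denote conditional expectation given $\xi_1,\ldots,\xi_j$, with $E_0=E$. The operators $\Delta_j:=E_j-E_{j-1}$ are orthogonal projections onto mutually orthogonal subspaces of $L^2$. Put $Z:=q(W)$ and $Z_j:=q(W-\xi_j)$. Then $|Z-Z_j|\le q(\xi_j)$. Also $\Delta_jZ_j=0$, because $Z_j$ is a function of $(\xi_i:i\ne j)$. Hence
\[
\Var Z=\sum_{j=1}^nE(\Delta_jZ)^2=\sum_{j=1}^nE\bigl(\Delta_j(Z-Z_j)\bigr)^2\le\sum_{j=1}^nEq(\xi_j)^2\,.\qedhere
\]
\end{proof}

Fix finite-dimensional subspaces $\{0\}=F_0\subset F_1\subset\cdots$ whose union is dense in $B$, and let $q_k(x)$ be the distance from $x$ to $F_k$. The $q_k$ are continuous seminorms, $q_0=\|\cdot\|$, and $q_k\downarrow0$ pointwise. By dominated convergence,
\begin{equation}\label{sigma}
\lim_{k\to\infty}\int_{\mathcal S}q_k^2\,d\sigma=0\,.
\end{equation}
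The third lemma is a version of the flat concentration criterion of \cite{A70}.

\begin{lemma}\label{l:tight}
Suppose that \eqref{bounded} holds and that
\begin{equation}\label{flat}
\lim_{k\to\infty}\limsup_{n\to\infty}Eq_k(W_n)=0\,.
\end{equation}
Then $W_n\Rightarrow\gamma$, where $\gamma$ is a Gaussian measure satisfying \eqref{chf}.
\end{lemma}

\begin{proof}
For each fixed $n$, $Eq_k(W_n)\downarrow0$ as $k\to\infty$. So \eqref{flat} remains true with $\sup_n$ in place of $\limsup_n$. Choose $k_m$ with $\sup_nEq_{k_m}(W_n)\le4^{-m}$, and put
$$
\varphi(x):=\|x\|+\sum_{m=1}^\infty2^mq_{k_m}(x)\,.
$$
Then $\sup_nE\varphi(W_n)<\infty$. For $r>0$, the set $\{\varphi\le r\}$ is closed and bounded, and for every $m$ it lies within $r2^{-m}$ of a finite-dimensional subspace. It is thus totally bounded, and hence compact. By Markov's inequality, $(W_n)$ is tight. By Lemma \ref{l:moments}, every subsequential limit has the characteristic function \eqref{chf}, and this determines the limit.
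\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the direct part, so assume (ii). Every square integrable real random variable $Z$ satisfies
$$
(EZ-\epsilon)_+^2\,P(Z<\epsilon)\le\Var Z\,.
$$
Take $Z=q_k(W_n)$. Since $q_k\le\|\cdot\|$, we have $P(Z<\epsilon)\ge P(\|W_n\|<\epsilon)$. By Lemma \ref{l:variance}, $\Var Z\le v_n^{-1}Eq_k(X_{n1})^2$. Thus \eqref{moments} gives, for all $k\ge0$ and $\epsilon>0$,
\begin{equation}\label{key}
\limsup_{n\to\infty}Eq_k(W_n)\le\epsilon+\left(\frac c{\theta(\epsilon)}\int_{\mathcal S}q_k^2\,d\sigma\right)^{1/2}.
\end{equation}
The case $k=0$ yields \eqref{bounded}, as each $E\|W_n\|$ is finite. Letting $k\to\infty$, using \eqref{sigma}, and then letting $\epsilon\downarrow0$ yields \eqref{flat}. Lemma \ref{l:tight} now gives (i) and \eqref{chf}.

For the converse, assume (i). We recall the standard argument that Gaussian small balls have positive mass. By Lemma \ref{l:moments}, $\gamma$ is centered. So if $\Gamma$ and $\Gamma'$ are independent with law $\gamma$, then $(\Gamma-\Gamma')/\sqrt2$ has law $\gamma$ too. By separability, some open ball $D$ of radius $\epsilon/2$ has $\gamma(D)>0$. The portmanteau theorem gives
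\[
\theta(\epsilon)\ge P(\|\Gamma\|<\epsilon)=P\bigl(\|\Gamma-\Gamma'\|<\sqrt2\,\epsilon\bigr)\ge\gamma(D)^2>0\,.\qedhere
\]
\end{proof}

The same lemmas recover Theorem 2.2 of \cite{C}, by essentially the argument given there. The space $B$ has type $2$ if, for some constant $C$, the inequality $E\|\sum_j\xi_j\|^2\le C\sum_jE\|\xi_j\|^2$ holds for all finite families of independent, centered, square integrable $\xi_j$.

\begin{theorem}\label{type2}
If $B$ has type $2$, then for the model \eqref{model} under hard truncation, $W_n\Rightarrow\gamma$ with $\gamma$ as in \eqref{chf}.
\end{theorem}

\begin{proof}
The type $2$ inequality passes to the quotients $B/F_k$ with the same constant, so $Eq_k(W_n)^2\le4Cv_n^{-1}Eq_k(X_{n1})^2$ for all $k\ge0$. By \eqref{moments} and \eqref{sigma}, Lemma \ref{l:tight} applies.
\end{proof}

\section{Examples}\label{sec:examples}
Both examples are variants of those in \cite{C}. In both, $L\equiv0$ and $B=c_0$, with the sup norm and unit vectors $e_1,e_2,\ldots$. We take $F_k$ to be the span of $e_1,\ldots,e_k$, so that $q_k(x)=\sup_{i>k}|x(i)|$.

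\subsection*{Example 1}
Let $T_1,T_2,\ldots$ be i.i.d. standard symmetric $\alpha$-stable random variables, and let $H:=\sum_i\lambda_iT_ie_i$, where $\lambda_i\ge0$ and $0<\sum_i\lambda_i^\alpha<\infty$. Then $H$ is a symmetric $\alpha$-stable random variable in $c_0$. We claim that $W_n\Rightarrow\gamma$ under every hard truncation. In \cite{C} this is shown when $\sum_i\lambda_i^{\alpha/2}<\infty$.

Let $C$ denote constants that do not depend on $i$, $k$ or $n$. We have $P(|T_1|>t)\le Ct^{-\alpha}$ for all $t>0$, and a matching lower bound for large $t$. The lower bound, applied to one nonzero coordinate of $H$, gives $M_n^{2-\alpha}\le Cv_n$. The upper bound gives
$$
EX_{n1}(i)^2\le E\bigl(\lambda_i|T_i|\wedge M_n\bigr)^2\le C\lambda_i^\alpha M_n^{2-\alpha}\,.
$$
Therefore $Eq_k(W_n)^2\le\sum_{i>k}EW_n(i)^2\le C\sum_{i>k}\lambda_i^\alpha$ for all $k\ge0$, and Lemma \ref{l:tight} proves the claim.

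\subsection*{Example 2}
Here \eqref{bounded} holds but the small ball condition fails. Let $T$ be standard Cauchy, $U$ Bernoulli$(1/2)$ and $\vep_2,\vep_3,\ldots$ random signs, all independent. Put
$$
V:=\sum_{i\ge2}(\log_2i)^{-1/4}\vep_ie_i\,,\qquad H:=UTe_1+(1-U)V\,.
$$
Note that $\|V\|=1$. For i.i.d. copies $(U_j,V_j)$ of $(U,V)$, let
$$
m_n:=E\Bigl\|\sum_{j=1}^n(1-U_j)V_j\Bigr\|\,.
$$
The law of large numbers in $c_0$ gives $m_n=o(n)$. Hence $n^{-1}\sum_{j\le n}H_j\Rightarrow Te_1/2$, and \eqref{DOA} holds with $\alpha=1$.

With probability $1-(1-2^{-n})^{2^n}\ge1/2$, some coordinate $i\in\{2,\ldots,2^n+1\}$ is positive in all of $V_1,\ldots,V_n$. So Jensen's inequality gives
$$
m_n\ge\frac12E\Bigl\|\sum_{j=1}^nV_j\Bigr\|\ge\frac n4(n+1)^{-1/4}\,.
$$
Take $M_n:=m_n^2/n$, so that $M_n\to\infty$ and $M_n=o(n)$. Since $G(t)\sim(\pi t)^{-1}$, the truncation is hard and $B_n^2\sim m_n^2/\pi$.

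Once $M_n\ge1$, the truncation affects only the first coordinate. Consequently
$$
Eq_1(W_n)=m_n/B_n\longrightarrow\sqrt\pi\,,\qquad\Var q_1(W_n)\le n/B_n^2\longrightarrow0\,,
$$
the inequality coming from Lemma \ref{l:variance}. It follows that $P(\|W_n\|<1)\to0$, so $W_n$ has no Gaussian limit. On the other hand, $\|W_n\|\le|W_n(1)|+q_1(W_n)$, and $EW_n(1)^2$ is bounded by \eqref{moments}. Thus \eqref{bounded} holds.

\end{document}
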